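# Optimal clustering of time series: matching supervised classification in every uniformly ψ-mixing model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest error with which independent time series can be grouped by the distribution that generates them. We show that it is the error of the corresponding *supervised* problem, where all labels are revealed and one further series has to be classified. Every supervised rule with a small error $\delta$ can be turned into a clustering algorithm that misplaces an expected fraction at most $\delta$ of the series. The algorithm is not told the number of clusters. It needs only $1+\eta$ times as many series, each $1+\eta$ times as long, for any fixed $\eta>0$.

The alphabet is arbitrary, the distributions have no prescribed form, and they need not be estimable from the data. We require that the series be i.i.d. or, more generally, uniformly ψ-mixing, and that each cluster hold a constant fraction of them. The statement is false under β-mixing, even at an exponential rate. The main tool is a quantization theorem: any test between two unknown product distributions can be converted, using few samples, into a partition with a bounded number of cells that has almost the same error exponent.

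**Keywords:** Clustering, Time Series, Minimax Error, Classification, Error Exponents

## 1. Introduction

Clustering has an unambiguous target when the objects are time series: two series belong together exactly when they have the same distribution. Ryabko (2010) and Khaleghi, Ryabko, Mary and Preux (2016) showed that, if the number of clusters is known, this target can be reached in the limit for all stationary ergodic distributions. In that generality there are no rates. The first open problem of Khaleghi et al. (2016) is therefore to find the optimal finite-sample error for smaller classes of processes, starting with i.i.d. series, together with algorithms that attain it.

The answer must depend on the class. On a large alphabet, for instance, the distributions may be impossible to estimate, and the error is then far larger than that of an oracle who knows them. However, one lower bound is available in every class: clustering a series is no easier than classifying it after the labels of all the others have been revealed.

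We prove that this bound is attained, to first order in the amount of data, in every class of i.i.d. or uniformly ψ-mixing processes. No such statement holds for clustering single observations, since without labels a mixture need not even be identifiable. It holds here because each object is itself a sample, which can be cut up and recombined.

### 1.1 Problem setup

We observe $N$ independent series of equal length. Each comes from one of $\kappa$ unknown stationary distributions, and $\kappa$ is unknown too. Each cluster has at least $N/K$ members, for a given constant $K$. The *risk* of a clustering algorithm is the expected fraction of misplaced series.

A *supervised rule* receives labelled series from each distribution and must name the distribution of a new series. We treat it as a black box. In particular, nothing is assumed about its behaviour when some labels are wrong.

### 1.2 Results

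Fix $\eta\in(0,1)$ and an arbitrarily large $A$. Our main result, Theorem 8, applies when $N$ exceeds a constant, $\delta$ is below a constant, and $\delta\ge e^{-An}$. It says the following.

> If a supervised rule has error at most $\delta$ on series of length $n$ when trained on a $(1-\eta)$-fraction of each cluster, then the unlabelled series, observed for time $(1+\eta)n$, can be clustered with risk at most $\delta$.

The constants depend on the mixing bound, but not otherwise on the distributions, the alphabet or the rule. The result covers a fixed large number of series of growing length, with exponentially small error. It also covers many short series, including the exact recovery regime $\delta\ll1/N$.

Together with a simple converse, this identifies the minimax clustering risk of every model with its minimax classification error, up to a factor $1+\eta$ in the sample sizes (Theorem 11).

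The kind of temporal dependence matters. For processes that are only β-mixing, even exponentially fast, no constant-factor increase of the data makes up for the labels (Theorem 12).

### 1.3 Methodology and algorithms

It is natural to train the rule on every possible labelling and to select one of the resulting classifiers using held-out data. The obstacle is that only $\eta n$ observations of each series can be held out. This is too short to serve as an input to the classifier. Moreover, its error may be far smaller than $1/N$, so it could not be measured even if the labels were known.

We therefore replace each classifier by an object that *can* be checked on short segments. The series are cut into blocks, each of which accounts for a constant part of the error exponent. Algorithm 1 converts a classifier into partitions of the space of blocks. The number of cells is bounded, and one of the partitions retains almost all of the exponent (Theorem 7).

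The frequencies of a bounded number of cells can be estimated from the held-out end of each series. Algorithm 2 uses these estimates to select a partition and the number of clusters. It then assigns each series according to its frequencies.

### 1.4 Related Work

Khaleghi et al. (2016) give an error bound under known α-mixing rates, and do not claim that it is tight. Ryabko and Mary (2012) use binary classifiers to build a distance between processes, which yields consistent clustering. The supervised problem goes back to Ziv (1988) and Gutman (1989); for nonparametric classes see Gerber and Polyanskiy (2024).

Sharp clustering rates have been obtained one family at a time. For Gaussian mixtures see Lu and Zhou (2016), Chen and Yang (2021), Ndaoud (2022), and the recent preprint arXiv:2612.33677. Ndaoud's lower bound is already a comparison with the supervised problem. Dreveton et al. (2024) prove a general lower bound in terms of Chernoff information, and attain it in certain parametric families where the components can be estimated. Lee et al. (2026) obtain near-optimal rates for finite-state Markov chains. Gassiat et al. (2023) compare the Bayes risks of clustering and classification, which are defined for known parameters. Many of these works give efficient algorithms, and ours is not efficient. On the other hand, we know of no earlier sharp comparison that is free of a distributional model. When the error does not tend to zero, labels do help, even for Gaussian mixtures (Lelarge and Miolane, 2019).

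The closest precedent for Theorem 7 is due to Marcussen et al. (2025). They use multicalibrated partitions to describe the efficient distinguishability of product distributions. Their guarantee concerns additive advantage. We need the error exponent, a number of cells independent of the length, and a construction from linearly many samples.

Several ingredients of the proofs are borrowed:

- running a learner on all labellings (Yang and Huang, 2012; Hopkins et al., 2022);
- checking one view of an object against another (Blum and Mitchell, 1998);
- making a statistic Lipschitz by counting the changes needed to alter it (see Asi and Duchi, 2020);
- combining forward and backward martingales (Aden-Ali et al., 2023);
- the standard hybrid and energy-increment arguments.

### 1.5 Organization

Section 2 collects notation and standard facts, and Section 3 defines the two problems. Section 4 contains the algorithms and all the proofs. Section 5 concerns computation, and Section 6 discusses what remains open.

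## 2. Preliminaries

The alphabet $\mathcal X$ is an arbitrary measurable space. All maps are measurable and logarithms are natural. We write $Ph$ for $\int h\,dP$. For a finite partition $\Pi$, the vector of probabilities of its cells is denoted by $P^\Pi$.

**Definition 1 (ψ-regular processes)** Let $\psi=(\psi_g)_{g\ge0}$ be a sequence of finite non-negative numbers tending to $0$. A stationary process $\rho$ is *ψ-regular* if
$$e^{-\psi_g}\rho(E)\rho(E')\le\rho(E\cap E')\le e^{\psi_g}\rho(E)\rho(E')$$
for all $t\ge1$, $g\ge0$, $E\in\sigma(X_1,\dots,X_t)$ and $E'\in\sigma(X_{t+g+1},X_{t+g+2},\dots)$.

Take $r+1$ segments of such a process, separated by gaps of length at least $g$. Induction and the monotone class theorem give
$$e^{-r\psi_g}\,(\text{product of their laws})\ \le\ \text{joint law}\ \le\ e^{r\psi_g}\,(\text{product of their laws}).\tag{1}$$

**Remark 2** This is a uniform version of ψ-mixing (see Bradley, 2005). All i.i.d. processes are ψ-regular with $\psi\equiv0$. A stationary Markov chain on any space is ψ-regular, with $\psi$ depending only on $c$, if its transition kernel lies between $c^{-1}$ and $c$ times its stationary law. The same holds for every hidden Markov process driven by such a chain, with arbitrary emissions.

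For distributions on a finite set, let $|p-p'|$ be the total variation distance and $D$ the Kullback–Leibler divergence. The Chernoff information and the affinity are
$$C(p,p'):=\min_r\max\{D(r\|p),D(r\|p')\},\qquad \operatorname{aff}(p,p'):=\sum_z\sqrt{p(z)p'(z)}.$$

**Lemma 3** *Consider distributions on $d$ points.*

*(a) For each $\Lambda<\infty$, the function $\min\{C,\Lambda\}$ is uniformly continuous.*

*(b) Refining $\Pi$ does not decrease $C(P^\Pi,Q^\Pi)$ and does not increase $\operatorname{aff}(P^\Pi,Q^\Pi)$. Moreover, $1-\operatorname{aff}(p,p')\ge|p-p'|^2/2$.*

*(c) If $r$ is the empirical distribution of $\ell$ independent draws from $p$, then*
$$\Pr(D(r\|p)\ge x)\le(\ell+1)^de^{-\ell x},\qquad \Pr(|r-p|>x)\le2^de^{-2\ell x^2}.$$

**Proof** The function $C$ is lower semicontinuous, because $D$ is jointly lower semicontinuous and $r$ ranges over a compact set. It is upper semicontinuous, because for fixed $r$ the map $p\mapsto D(r\|p)\in[0,\infty]$ is continuous. Compactness gives (a). Part (b) consists of data processing and the inequality $\operatorname{aff}(p,p')^2\le1-|p-p'|^2$. Part (c) follows from the method of types (Cover and Thomas, 2006, Chapter 11) and from Hoeffding's inequality applied to each subset. ■

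We also use the following case of the generalized Hölder inequality (Finner, 1992). Let $Z_1,\dots,Z_J$ be independent, and let $V_i\ge0$ be a function of all of them except $Z_i$. Then
$$\mathbb E\prod_{i=1}^JV_i^{1/(J-1)}\le\prod_{i=1}^J(\mathbb EV_i)^{1/(J-1)}.\tag{2}$$

## 3. Clustering protocol

An *instance* consists of a tuple $\boldsymbol\rho=(\rho_1,\dots,\rho_\kappa)$ of distinct stationary processes and a ground-truth partition $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_\kappa\}$ of $\{1..N\}$. The series $\mathbf x_1,\dots,\mathbf x_N$ are independent, and $\mathbf x_i$ is generated by $\rho_k$ when $i\in\mathcal G_k$. All algorithms may be randomized.

**Definition 4 (Clustering risk)** Match the output clusters to the ground-truth clusters by a partial one-to-one map. A series is *misplaced* unless its output cluster is matched to its true cluster. The *risk* is the expected fraction of misplaced series under the best matching.

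The probability that the output differs from $\mathcal G$ lies between the risk and $N$ times the risk.

**Definition 5 (Supervised error)** A *supervised rule* $f$ for length $n$ receives finitely many labelled groups of series and one test series, all of length $n$. It returns one of the labels. Let $\mathbf m=(m_1,\dots,m_\kappa)$, and let group $k$ consist of $m_k$ series from $\rho_k$, with all series independent. Define
$$\operatorname{err}(f,\boldsymbol\rho,\mathbf m):=\max_k\Pr(f\text{ does not return }k\text{ on an independent test series from }\rho_k).$$
The probability includes the draw of the training series.

## 4. Main Theoretical Results

Section 4.1 proves the quantization theorem, and Section 4.2 builds the clustering algorithm on it. Section 4.3 derives the minimax statement. Section 4.4 shows that β-mixing is not enough.

### 4.1 From tests to partitions

In this subsection $\mathcal Y$ is any measurable space, and its elements are called letters. A test $F:\mathcal Y^\nu\to[0,1]$ *separates $P$ from $Q$ with exponent $\chi$* if
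$$P^\nu F\le e^{-\chi\nu}\quad\text{and}\quad Q^\nu(1-F)\le e^{-\chi\nu}.$$
The test may depend on its arguments in any way. We first extract from it a function of a *single* letter whose advantage does not deteriorate as $\nu$ grows.

**Lemma 6** *Let $\sigma\in(0,1]$ and $\nu\ge5/\sigma$. From $F$, $\sigma$ and two strings of $3\nu$ letters one can construct a function $h:\mathcal Y\to[0,1]$ with the following property. If $F$ separates $R$ from $R'$ with exponent $\sigma$, and the strings are independent i.i.d. samples from $R$ and $R'$, then*
$$\Pr(R'h-Rh\ge\sigma/12)\ge1-4e^{-\sigma^2\nu/96}.$$

**Proof** We build a statistic that changes by at most one when a letter changes, yet differs by order $\nu$ between the two samples. Its increments then supply $h$.

Put $t:=3\nu$. For $y\in\mathcal Y^t$ and $S\subseteq\{1..t\}$ define
$$W(y,S):=\binom t\nu^{-1}\sum_{I\subseteq S,\ |I|=\nu}F(y_I),\qquad \Psi(y):=\min\{t-|S|:W(y,S)\le e^{-\sigma\nu/2}\},$$
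where $y_I$ is the subsequence indexed by $I$. Define $W'$ in the same way as $W$, with $1-F$ in place of $F$. Both are non-decreasing in $S$.

Let $Y$ and $Y'$ be the two samples. By Markov's inequality, except with probability $2e^{-\sigma\nu/2}$, both $W(Y,\{1..t\})$ and $W'(Y',\{1..t\})$ are at most $e^{-\sigma\nu/2}$. In that case $\Psi(Y)=0$. Let $S$ attain $j:=\Psi(Y')$. If $j\le\nu$, then
$$2e^{-\sigma\nu/2}\ge W(Y',S)+W'(Y',S)=\frac{\binom{t-j}\nu}{\binom t\nu}=\prod_{i=0}^{j-1}\frac{2\nu-i}{3\nu-i}\ge2^{-j}.$$
This gives $j\ge\sigma\nu/(2\log2)-1\ge\sigma\nu/2$. The last bound is trivial if $j>\nu$. Hence
$$\Psi(Y')-\Psi(Y)\ge\sigma t/6.\tag{3}$$

Let $\Psi_i(y)$ be the minimum of $t-1-|S|$ over the sets $S\not\ni i$ with $W(y,S)\le e^{-\sigma\nu/2}$. It does not depend on $y_i$, and monotonicity of $W$ gives $\Psi-\Psi_i\in\{0,1\}$. Define
$$h_i(x):=(\Psi-\Psi_i)(Y'_1,\dots,Y'_{i-1},x,Y_{i+1},\dots,Y_t),\qquad h:=\frac1t\sum_{i=1}^th_i.$$
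By telescoping,
$$\sum_{i=1}^t\big(h_i(Y_i')-h_i(Y_i)\big)=\Psi(Y')-\Psi(Y).\tag{4}$$

Conditionally on $Y$, the variables $h_i(Y_i')-R'h_i$ are martingale differences in increasing order of $i$. Conditionally on $Y'$, the variables $Rh_i-h_i(Y_i)$ are martingale differences in decreasing order of $i$. Each has a conditional range of length at most one. By the Azuma–Hoeffding inequality, each of the two sums exceeds $\sigma t/24$ with probability at most $e^{-2t(\sigma/24)^2}=e^{-\sigma^2\nu/96}$. If neither does, (3) and (4) give $R'h-Rh\ge\sigma/6-\sigma/12$. ■

Algorithm 1 applies this lemma repeatedly. Suppose the current partition has not yet captured the exponent of $F$. Then $P$ and $Q$ can be reweighted so that they agree on the cells while $F$ still separates them. For the reweighted pair, Lemma 6 must find information that the partition lacks. The right weights are unknown, so the algorithm tries all weights on a grid.

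**Algorithm 1 (Quantization).** The parameters are positive integers $B,s,T$ and a number $\sigma$. The input is a test $F$ and two strings, each divided into $T$ segments of $6B\nu$ letters.

1. Start with a list containing only the trivial partition of $\mathcal Y$.
2. In each of $T$ rounds, take a fresh segment of each string. For every $\Pi$ in the list and every pair $u,u':\Pi\to\{0,1/s,\dots,1\}$, do the following.
   - Independently keep each letter of the first segment with the probability that $u$ assigns to its cell. Treat the second segment likewise using $u'$.
   - If at least $3\nu$ letters survive on each side, compute $h$ from the first $3\nu$ of them by Lemma 6, and refine $\Pi$ by the value of $\lfloor sh\rfloor$. Otherwise leave $\Pi$ unchanged.

   The resulting partitions form the new list.
3. Output the final list.

**Theorem 7 (Quantization preserves the exponent)** *Let $\Lambda,M\ge1$ and $\xi\in(0,1]$. There are parameters for Algorithm 1 and integers $c_0,d_0,H,\nu_0$, all depending only on $\Lambda,M,\xi$, such that the following holds for $\nu\ge\nu_0$.*

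*The algorithm reads $c_0\nu$ letters of each string and returns at most $H$ partitions, each with at most $d_0$ cells. Suppose that $F$ separates $P$ from $Q$ with exponent $\chi\le\Lambda$, and that the strings are independent i.i.d. samples from $P$ and $Q$. Then, with probability at least $1-e^{-M\nu}$, one of the returned partitions satisfies*
$$C(P^\Pi,Q^\Pi)\ge\chi-\xi.$$

**Proof** We may take $c_0=6BT$, $d_0=(s+1)^T$ and $H=(s+1)^{2d_0T}$. The parameters are chosen below in the order $B,\sigma,s,T$.

Call $\Pi$ *deficient* if $C(p,p')<\chi-\xi$, where $p:=P^\Pi$ and $p':=Q^\Pi$. We show that, for a deficient $\Pi$, some choice of $u,u'$ is very likely to reduce the affinity by a constant.

*Step 1: reweighting.* Take $r_0$ whose divergences from $p$ and $p'$ are both below $\chi-\xi$. Each term of $D(r_0\|p)$ satisfies $r_0(z)\log(r_0(z)/p(z))\ge-p(z)$. Hence the cells with $r_0>Bp/2$ have $r_0$-mass at most $(\Lambda+1)/\log(B/2)$. The same holds for $p'$.

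Remove both sets of cells, and let $x$ be the mass removed. Let $r$ be $r_0$ conditioned on the remaining cells. Splitting the sum that defines the divergence gives
$$D(r_0\|p)\ge(1-x)D(r\|p)+x\log x+(1-x)\log(1-x),$$
and likewise for $p'$. Since $x\to0$ uniformly as $B\to\infty$, we can fix $B\ge4$ so that $x\le1/2$ and
$$r\le B\min\{p,p'\},\qquad \max\{D(r\|p),D(r\|p')\}\le\chi-3\xi/4.\tag{5}$$
Define
$$R:=\sum_{z\in\Pi}r(z)P(\cdot\mid z),\qquad R':=\sum_{z\in\Pi}r(z)Q(\cdot\mid z).$$
Set $V:=\max_{0\le y\le B}y\log^2y$, $\lambda:=\min\{1/\log B,\ \xi/(8V)\}$ and $\sigma:=\lambda\xi/16$.

*Step 2: rounding.* The density $w:=dR/dP$ is constant on cells and at most $B$. Choose $u:=\lceil sw/B\rceil/s$. The survival probability $Pu$ lies in $[1/B,\,1/B+1/s]$. Given their number, the surviving letters are i.i.d. from the law $\hat R$ with density $\hat w:=u/Pu$. This density satisfies
$$\hat w\le B,\qquad|\hat w-w|\le B^2/s.$$
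Define $u'$ and $\hat R'$ in the same way from $R'$ and $Q$. By (5) and the uniform continuity of $y\log y$ on $[0,B]$, we can fix $s$ so that $B^2/s\le\sigma/100$ and
$$\max\{D(\hat R\|P),D(\hat R'\|Q)\}\le\chi-\xi/2.$$

*Step 3: the test still separates.* We have $\lambda\log\hat w\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Therefore
$$\hat R\,\hat w^\lambda\le\exp\big(\lambda(\chi-\xi/2)+\lambda^2V\big).$$
Split $\hat R^\nu F$ according to whether $\prod_{i\le\nu}\hat w(y_i)$ exceeds $e^{(\chi-\xi/4)\nu}$. Markov's inequality gives
$$\hat R^\nu F\le e^{(\chi-\xi/4)\nu}P^\nu F+e^{-\nu(\lambda\xi/4-\lambda^2V)}\le e^{-\xi\nu/4}+e^{-\lambda\xi\nu/8}\le e^{-\sigma\nu}$$
for large $\nu$. The same argument applies to $\hat R'$ and $1-F$. Thus $F$ separates $\hat R$ from $\hat R'$ with exponent $\sigma$.

*Step 4: progress.* On each side, fewer than $3\nu$ letters survive with probability at most $e^{-3\nu/4}$. So, by Lemma 6, for large $\nu$ we obtain $\hat R'h-\hat Rh\ge\sigma/12$ with probability at least $1-e^{-\sigma^2\nu/100}$. In that case the function $\bar h:=\lfloor sh\rfloor/s$ satisfies
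$$R'\bar h-R\bar h\ge\sigma/12-2B^2/s-1/s\ge\sigma/20.$$

For a cell $z$ with $r(z)>0$, let $\tau_z$ be the total variation distance between $P(\cdot\mid z)$ and $Q(\cdot\mid z)$ on the new subcells of $z$. Since $R$ and $R'$ give the same mass to each old cell, $\sum_zr(z)\tau_z\ge\sigma/20$. By Lemma 3(b), (5) and Jensen's inequality, the affinity decreases by at least
$$\sum_{z:\,r(z)>0}\sqrt{p(z)p'(z)}\,\frac{\tau_z^2}2\ \ge\ \frac1{2B}\sum_zr(z)\tau_z^2\ \ge\ \frac{\sigma^2}{800B}=:\Delta.$$

*Step 5: conclusion.* Follow the branch of the algorithm that, in each round, takes the pair $u,u'$ with the largest conditional probability of such a decrease. If the final partition of this branch is deficient, then so are all its predecessors. The affinity lies in $[0,1]$, so at least $T-1/\Delta$ rounds must then have failed to decrease it by $\Delta$. The rounds use fresh segments, so this has probability at most
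$$2^T\exp\big(-(T-1/\Delta)\sigma^2\nu/100\big).$$
Choose $T$ with $(T-1/\Delta)\sigma^2/100\ge M+1$, and take $\nu_0\ge T$. ■

### 4.2 Clustering with an unknown number of clusters

Fix $K\in\mathbb N$, $A\ge1$, $\eta\in(0,1)$ and a sequence $\psi$.

**Constants.** The following depend only on $K,A,\eta,\psi$. Put
$$J:=\lceil4/\eta\rceil+1,\quad\theta:=\frac1{J-1},\quad\varepsilon:=\frac\theta{20},\quad\Gamma:=\max\{A,\,2\psi_0/\varepsilon\},\quad\zeta:=\frac1{5K}.$$
Take $c_0,d_0,H$ from Theorem 7 with $\Lambda=2\Gamma$, $M=4\Gamma+1$ and $\xi=\varepsilon/2$. Let $d:=d_0^{K^2}$. Partitions are padded with empty cells so that they have exactly $d$ cells.

By Lemma 3(a), choose $\iota>0$ so that moving each argument by at most $10\iota$ changes $\min\{C,2\Gamma\}$ by at most $\xi$. Fix a finite $\iota$-net of the distributions on $d$ points. Finally, choose $g$ with
$$\psi_g\le\min\{\zeta\iota^2,\ 1/(2c_0)\}.$$

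**Blocks.** Given $n$ and $\delta\in[e^{-An},e^{-\Gamma}]$, put
$$L:=\log(1/\delta),\qquad q:=\lceil\Gamma n/L\rceil,\qquad\nu:=\lceil n/q\rceil,\qquad\gamma:=L/\nu.$$
Since $\Gamma n/L\ge1$, we have $L/(2\Gamma)\le\nu\le2L/\Gamma$. Consequently
$$\Gamma/2\le\gamma\le2\Gamma,\qquad\psi_0\le\varepsilon\gamma,\qquad\xi\le\varepsilon\gamma.\tag{6}$$
In particular, $\nu$ is large whenever $\delta$ is small.

Cut each series into blocks of length $q$, regarded as letters of $\mathcal Y:=\mathcal X^q$. The *head* of a series consists of its first $\nu_1:=\lceil(1+\theta)\nu\rceil$ blocks. Its *tail* consists of $\ell:=\lfloor\eta\nu/(2(g+1))\rfloor$ later blocks, each preceded by $g$ unused blocks. A series of length $\lfloor(1+\eta)n\rfloor$ has at least $(1+\eta)\nu-3$ blocks, which is enough for large $\nu$.

**Panels.** A *panel* is a partition $\Pi$ of $\mathcal Y$ together with between one and $K$ *centres* $p_1,p_2,\dots$ from the net. Let $t_i^\Pi$ be the vector of cell frequencies in the tail of $\mathbf x_i$. The panel is *admissible* if

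- its centres are pairwise more than $8\iota$ apart, and
- each centre is within $2\iota$ of $t_i^\Pi$ for at least $N/(2K)$ indices $i$.

Let $\mathcal B_k$ be the closed ball of radius $3\iota$ around $p_k$. The *score* of the panel is
$$\min_{k\ne k'}\ \min_{p\in\mathcal B_k,\ p'\in\mathcal B_{k'}}C(p,p'),$$
which is $\infty$ if there is only one centre.

**Algorithm 2 (Clustering).** The input consists of $N$ series, a target $\delta$, and a finite family $\mathcal F$ of supervised rules for length $n$. Split $\{1..N\}$ into $\lceil4K/\eta\rceil$ folds of nearly equal size. Perform steps 1–3 for each fold.

1. **List partitions.** Start with the trivial partition. Go through all $f\in\mathcal F$, all $\kappa'\le K$, and all pairwise disjoint index sets $S_1,\dots,S_{\kappa'},U_1,\dots,U_{\kappa'}$ outside the fold with $|U_k|=2c_0(g+1)$. For each choice:
   - Train $f$ on the first $n$ observations of the series in $S_1,\dots,S_{\kappa'}$.
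   - For each $k$, form a string of $c_0\nu$ letters by taking every $(g+1)$-th block from the heads of the series in $U_k$.
   - For each $k<k'$, run Algorithm 1 on strings $k$ and $k'$. The test is the probability that the trained rule returns $k'$ on the first $n$ observations of $\nu$ concatenated blocks.
   - Add to the list every common refinement obtained by choosing one returned partition for each pair.
2. **Select a panel.** Among admissible panels whose partition is listed, maximize the number of centres, and then the score.
3. **Assign the series of the fold.** If a head has cell frequencies $r$, assign the series to a centre $k$ minimizing $\min_{p\in\mathcal B_k}D(r\|p)$.
4. **Merge the folds.** Associate with each selected centre the set $\{i\le N:|t_i^\Pi-p_k|\le4\iota\}$. Identify each centre of a later fold with the centre of the first fold whose set overlaps its own the most. Output the resulting clusters.

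**Theorem 8 (Clustering matches supervised classification)** *There are $N_0$ and $\delta_0>0$, depending only on $K,A,\eta,\psi$, such that the following holds. Let $N\ge N_0$ and $e^{-An}\le\delta\le\delta_0$. Let $\mathcal F$ be any family of at most $e^N$ supervised rules for length $n$.*

*Consider any instance with ψ-regular processes and with $|\mathcal G_k|\ge N/K$ for all $k$. Suppose that*
$$\operatorname{err}(f,\boldsymbol\rho,\mathbf m)\le\delta\quad\text{for some }f\in\mathcal F\text{ and some }\mathbf m\text{ with all }m_k\le(1-\eta)|\mathcal G_k|.$$
*Then Algorithm 2, applied to series of length $\lfloor(1+\eta)n\rfloor$, has risk at most $\delta$.*

Before the proof we explain why searching over labellings does not overfit. There are only $e^{O(N)}$ listed partitions, so the search costs a constant amount of information per series. Each tail provides information of order $\log(1/\delta)$, which is much more. Wrong labellings may produce useless partitions, but they cannot make a useless partition look good. The correct labelling produces a good partition by Theorem 7.

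**Proof** Throughout, $N$ and $\nu$ exceed suitable constants. Let $P_k$ be the law of a block under $\rho_k$. In Steps 1–4 we fix a fold.

*Step 1: the tails are reliable for all listed partitions.* Call $i\in\mathcal G_k$ *accurate* for $\Pi$ if $|t_i^\Pi-P_k^\Pi|\le\iota$. Let $E$ be the event that every listed partition has at most $\zeta N$ inaccurate indices.

The list depends only on the heads and on internal randomness. Its size is at most
$$1+e^NK(2K+1)^NH^{K^2}\le e^{c_1N}$$
for a constant $c_1$. By (1), at the cost of a factor $e^{N\ell\psi_g}$, we may treat all tail blocks as independent of each other and of the heads. Apply Lemma 3(c) and a union bound over partitions and sets of inaccurate indices. This gives
$$\Pr(E^c)\le e^{N\ell\psi_g}\,e^{c_1N}\,2^N\big(2^de^{-2\ell\iota^2}\big)^{\zeta N}\le e^{-\zeta\iota^2\ell N/2}\le e^{-4\Gamma\nu}\le\delta^2.\tag{7}$$
The second inequality holds for large $\nu$. The third holds for large $N$, since $\ell\ge\eta\nu/(4(g+1))$.

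On $E$, each centre of an admissible panel is within $2\iota$ of the frequencies of an accurate series, because $N/(2K)>\zeta N$. It is therefore within $3\iota$ of some $P_k^\Pi$. Two centres cannot be this close to the same $P_k^\Pi$. We conclude:

> (∗) On $E$, an admissible panel has at most $\kappa$ centres. If it has exactly $\kappa$, they can be numbered so that $P_k^\Pi\in\mathcal B_k$ for all $k$.

*Step 2: one of the training sets is good.* A fold has at most $\eta N/(4K)+1$ members. Also $(1+\theta)m_k\le(1-3\eta/4)|\mathcal G_k|$. So, for large $N$, the part of $\mathcal G_k$ outside the fold contains $J$ disjoint groups of $\lceil m_k/(J-1)\rceil$ indices, and a further disjoint set $U_k$ of the required size. Fix such sets.

For $j=1..J$, form a correctly labelled training set with counts $\mathbf m$ from these groups, avoiding the $j$-th group of every cluster. Let $e_j$ be the sum over $k$ of the error probabilities of $f$ on $\rho_k$, conditionally on this training set. Then $\mathbb Ee_j\le K\delta$. Put $e_*:=\min_je_j$. Since $J\theta=1+\theta$, inequality (2) gives
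$$\mathbb Ee_*^{1+\theta}\le\mathbb E\prod_je_j^\theta\le(K\delta)^{1+\theta}.$$

Define the random number $\alpha\le1$ by $\delta^\alpha:=\max\{e_*,\delta\}$. As $\theta\le1/4$, we have $5\varepsilon(1+\theta)\le\theta/2$. Hence
$$\mathbb E\,\delta^{(1+\theta)(\alpha-5\varepsilon)}\le2K^2\delta^{1+\theta/2}.\tag{8}$$
By Markov's inequality, the right-hand side of (8) also bounds $\Pr(\alpha<5\varepsilon)$.

*Step 3: the selected panel is good.* Condition on the training sets, and suppose that $\alpha\ge5\varepsilon$. The algorithm tries the training set attaining $e_*$, together with the sets $U_k$ just fixed.

By the lower bound in (1), replacing $\nu$ consecutive test blocks by independent ones multiplies the error by at most $e^{\nu\psi_0}$. By (6), the test for the pair $k<k'$ therefore separates $P_k$ from $P_{k'}$ with exponent $(\alpha-\varepsilon)\gamma$.

The two strings for this pair are independent of the training sets. Their joint law is at most $e^{2c_0\nu\psi_g}\le e^\nu$ times the i.i.d. law. Apply Theorem 7 to each pair, and Lemma 3(b) to the common refinement. Except with probability $K^2e^\nu e^{-M\nu}\le K^2\delta^2$, the list contains a partition $\Pi$ with
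$$C(P_k^\Pi,P_{k'}^\Pi)\ge(\alpha-2\varepsilon)\gamma\quad\text{for all }k\ne k'.\tag{9}$$

Let $\Omega$ be the event that $E$ holds, $\alpha\ge5\varepsilon$, and such a partition is listed. We have shown that
$$\Pr(\Omega^c)\le\delta^2+2K^2\delta^{1+\theta/2}+K^2\delta^2\le4K^2\delta^{1+\theta/2}.\tag{10}$$

On $\Omega$, take $\Pi$ as in (9), and choose net points $p_k$ within $\iota$ of $P_k^\Pi$. Suppose two of them were within $8\iota$ of each other. The corresponding true vectors would be within $10\iota$, so their Chernoff information would be at most $\xi\le\varepsilon\gamma$. This contradicts (9). Moreover, each $p_k$ is within $2\iota$ of at least $N/K-\zeta N\ge N/(2K)$ tail frequencies. The panel is thus admissible.

Its balls lie within $4\iota$ of the true vectors, so its score is at least $(\alpha-3\varepsilon)\gamma$. By (∗), on $\Omega$ the *selected* panel has exactly $\kappa$ centres, has score at least $(\alpha-3\varepsilon)\gamma$, and satisfies $P_k^\Pi\in\mathcal B_k$ after renumbering.

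*Step 4: assignment.* From now on $\Pi$ is the selected partition. Let $i\in\mathcal G_k$ belong to the fold, and let $r$ be the frequencies of its head. Suppose that $\Omega$ holds and $i$ is assigned to $k'\ne k$. Then some $p'\in\mathcal B_{k'}$ has $D(r\|p')\le D(r\|P_k^\Pi)$. It follows that
$$D(r\|P_k^\Pi)\ge C(P_k^\Pi,p')\ge(\alpha-3\varepsilon)\gamma.$$

The head of $\mathbf x_i$ plays no part in determining $\Omega$, $\alpha$ or the panel of this fold. By (1), at the cost of a factor $e^{\nu_1\psi_0}$, we may replace it by an independent sample from $P_k^{\nu_1}$. Lemma 3(c) then gives
$$\begin{aligned}\Pr(\Omega,\ i\text{ is wrongly assigned})&\le e^{\nu_1\psi_0}(\nu_1+1)^d\,\mathbb E\big[\mathbb I_\Omega\,e^{-\nu_1(\alpha-3\varepsilon)\gamma}\big]\\&\le\mathbb E\big[\mathbb I_\Omega\,e^{-\nu_1(\alpha-5\varepsilon)\gamma}\big]\le2K^2\delta^{1+\theta/2}.\end{aligned}\tag{11}$$
The second inequality uses (6) and holds for large $\nu$. The third uses $\nu_1\gamma\ge(1+\theta)L$ and (8).

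*Step 5: merging.* Suppose that $\Omega$ holds for every fold. In each fold, an accurate series belongs to the set associated with its own centre. It belongs to no other such set, since the centres are more than $8\iota$ apart.

Now compare sets from two folds. If they correspond to the same process, they share at least $N/K-2\zeta N=3N/(5K)$ indices. Otherwise they share at most $2\zeta N=2N/(5K)$. The folds are therefore merged correctly.

By (10) and (11), the risk is at most
$$\big(4\lceil4K/\eta\rceil+2\big)K^2\delta^{1+\theta/2}.$$
This is at most $\delta$ if $\delta_0$ is small enough. ■

**Remark 9 (I.i.d. series need no extra series)** For i.i.d. processes the theorem holds with the condition $m_k\le|\mathcal G_k|$. Indeed, for large $N$ and $n$, any $\lfloor(1-\eta/4)|\mathcal G_k|\rfloor$ series of length $\lfloor(1+\eta/2)n\rfloor$ can be recut into $m_k$ series of length $n$. Apply the theorem, with $\eta/4$, to the rules that recut their input in this way. Allowing all vectors $\mathbf m$ changes only the constant $c_1$ in (7).

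**Remark 10 (An example)** Consider Markov chains on $S$ states with transition probabilities in $[1/(cS),c/S]$. Group the tuples of chains by rounding their log-transition probabilities to a grid of mesh $1/n$. There are at most $K(2n\log c+2)^{KS^2}$ groups. Within a group, the laws of length-$n$ segments differ by a factor at most $ec^2$.

Let $\mathcal F$ contain the optimal test for one representative of each group. Suppose $N$ is at least $N_0$ and at least the logarithm of the number of groups. For $\delta$ in the range of Theorem 8, the risk is then at most $\delta$ whenever an oracle *knowing the chains* has error at most $\delta/(e^2c^4)$. Each series may be much shorter than the number of states.

### 4.3 Minimax error

A *model* $\Theta$ is any set of tuples of distinct ψ-regular processes. The length $\kappa$ of the tuples may vary.

Let $\mathsf R(N,b,n)$ be the minimax clustering risk for $N$ series of length $n$. The supremum is over $\boldsymbol\rho\in\Theta$ and over ground truths whose clusters all have at least $b$ members. Let $\mathsf S(N,b,n)$ be the minimax supervised error at length $n$. Here the supremum is over $\boldsymbol\rho\in\Theta$ and over $\mathbf m$ with $\sum_km_k=N$ and all $m_k\ge b$. Write $x^+:=\lceil(1+\eta)x\rceil$.

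**Theorem 11** *There are $N_1$ and $\delta_1>0$, depending only on $K,A,\eta,\psi$, such that for every model, all $N\ge N_1$ and all integers $b\in[N/K,N]$,*
$$\mathsf R(N+1,b,n)\ge\frac{\mathsf S(N,b,n)}{6K},\qquad\qquad\mathsf R(N^+,b^+,n^+)\le\max\{\mathsf S(N,b,n),e^{-An}\}.$$
*The second inequality is asserted whenever its right-hand side is below $\delta_1$.*

**Proof** Given a clustering algorithm, define a supervised rule as follows. Shuffle the training series and the test series together at random, and cluster them. Return the most frequent training label in the cluster of the test series.

Let $Z$ be the number of misplaced series. If $Z<b/2$ and the test series is not misplaced, the answer is correct. Given the shuffled data and their true labels, the test series is uniformly distributed among the members of its class. Hence the error is at most
$$\Pr(Z\ge b/2)+\mathbb EZ/b\le3\,\mathbb EZ/b.$$
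Since $3(N+1)/b\le6K$, the first inequality follows.

For the second, take any $\delta$ slightly above its right-hand side, and a rule whose worst-case error is at most $\delta$. Consider an instance with $N^+$ series and clusters of size at least $b^+\ge N^+/(2K)$. The integers $\lfloor(1-\eta/4)|\mathcal G_k|\rfloor$ are at least $b$, and for large $N$ their sum is at least $N$. Also, $\kappa b^+\le N^+$ implies $\kappa b\le N$. So these integers can be decreased to a vector $\mathbf m$ with sum $N$ and all entries at least $b$. Apply Theorem 8 with $2K$ and $\eta/4$, and let $\delta$ decrease to the right-hand side. ■

### 4.4 Weaker mixing conditions

The coefficient $\beta(g)$ of a stationary process is the total variation distance between the joint law of its past and future, separated by a gap of length $g$, and the product of their laws. It dominates the α-mixing coefficient used by Khaleghi et al. (2016). We show that Theorem 8 fails if ψ-regularity is replaced by an exponential bound on $\beta$.

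**Theorem 12 (Labels matter under β-mixing)** *For every integer $c\ge1$ there is $A$ such that the following holds for all large $n$, with $\delta:=e^{-An}$. There are an integer $m\ge e^n$ and two pairs of stationary processes on four letters, all with $\beta(g)\le e^{-g}$, such that:*

*(i) one supervised rule, given $m$ series of length $n$ per class, has error at most $\delta$ on both pairs;*

*(ii) every clustering algorithm, given $cm$ series of length $cn$ per cluster, has risk at least $\sqrt\delta$ on some instance with one of these pairs, even if it knows that $\kappa=2$.*

**Proof** Each process has a rare, long-lasting phase. With labels, it suffices to see this phase. Without labels, one must see it begin or end.

Put $b:=64c^2$, $A:=20b$, $T:=bn$, $\omega:=e^{-2T}$ and $m:=\lceil20/\omega\rceil$. Let $(Z_t)_{t\in\mathbb Z}$ be i.i.d. Bernoulli$(\omega)$ variables. The process $\rho_{xy}$ outputs the *rare* letter $y$ at time $t$ if one of $Z_{t-T+1},\dots,Z_t$ equals $1$. Otherwise it outputs $x$. The two pairs are $(\rho_{13},\rho_{24})$ and $(\rho_{14},\rho_{23})$.

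The past and the future share fewer than $T$ of the variables $Z_t$. Resampling these shows that $\beta(g)\le2T\omega\le e^{-T}$ for all $g$. Also $\beta(g)=0$ for $g\ge T$. Thus $\beta(g)\le e^{-g}$.

For (i), look at the first letter of the test series. If it is $1$ or $2$, return that class. Otherwise return a class whose training data contain this letter, if there is one. The error is at most $(1-\omega)^{Tm}\le e^{-20T}=\delta$.

For (ii), choose the pair and a balanced assignment of the $N=2cm$ series uniformly at random. For each series, fewer than $2cn$ of the variables $Z_t$ affect some but not all of its letters. These variables vanish in all the series with probability at least
$$(1-\omega)^{4c^2mn}\ge e^{-8c^2mn\omega}\ge e^{-320c^2n}=\delta^{1/4}.$$
On this event every series is constant. Conditionally on it, the numbers $j,j'$ of rare series in the two clusters are independent and have the same binomial law. For large $n$,
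$$\Pr(j=0)\le e^{-\omega Tcm/2}\le\tfrac14,\qquad\Pr(j=cm)\le T\omega\le\tfrac14.$$
By the Cauchy–Schwarz inequality, $\Pr(0<j=j'<cm)\ge1/(4cm)$.

A data set of constant series with $0<j=j'<cm$ has exactly two explanations. One groups the letters as $\{1,3\},\{2,4\}$, and the other as $\{1,4\},\{2,3\}$. They are equally likely by symmetry, and they give different partitions. On such data, any algorithm misplaces at least one series with probability at least $1/2$. Its average risk is therefore at least
$$\frac{\delta^{1/4}}{16c^2m^2}.$$
Since $m^2\le1600e^{4T}=1600\,\delta^{-1/5}$, this exceeds $\sqrt\delta$ for large $n$. ■

## 5. Computational considerations

The partitions need not be stored explicitly. The cell of a block is found by evaluating a bounded number of the functions $h$ from Lemma 6. Each evaluation takes $2^{O(\nu)}=\delta^{-O(1)}$ calls to a trained rule, if we regard a rule as returning its output probabilities. Algorithm 2 lists $e^{O(N)}$ partitions, so it makes $e^{O(N)}\delta^{-O(1)}$ calls in total. Computing scores and assignments requires only convex minimization in bounded dimension.

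The algorithm is thus exponential in $N$, and the constants in the proofs are very large. Our results concern statistical optimality, and we do not propose the algorithm for practical use.

## 6. Discussion

For i.i.d. and ψ-regular series, the small-error behaviour of clustering is governed by the difficulty of classifying a single series. Neither the unknown labels nor the unknown number of clusters adds a first-order cost. This answers the optimality question of Khaleghi et al. (2016) for all such models at once, under the conditions of Theorem 11. The answer is an equivalence: an explicit rate for a particular model still requires solving its supervised problem.

**Very short series.** Some lower limit on $\delta$ in terms of $n$ is necessary. Take $n=1$, with sources uniform on $\{1,3\}$ and $\{2,4\}$, or else on $\{1,4\}$ and $\{2,3\}$. The supervised error tends to zero as the training set grows. With uniformly random hidden labels, however, the two cases give identically distributed data.

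**Few series, many clusters.** We assumed that $N$ exceeds a constant and that $K$ is fixed. We do not determine the sharp error for very small $N$, or for clusters that hold a vanishing fraction of the series.

**Dependence.** Theorems 8 and 12 leave a gap between ψ-regularity and β-mixing. Uniformly ergodic Markov chains with forbidden transitions are a natural next case, since their blocks cannot be freely recombined. We also assumed independence between the series, which is not needed for mere consistency. The optimal error under adversarial dependence between series remains open.
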